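\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}
\newtheorem*{main}{Theorem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\diam}{{\sf diam}}
\newcommand{\pf}[1]{\par\smallskip\noindent{\rm Proof in Subsection~\ref{#1}.}}

\title{From one starting point to all:\\ the simultaneous absorption time of the walk on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Run the walk on spheres from every point of a bounded domain $D\subset\R^d$, using the same random directions. How many steps $T_\eps$ does it take until every walk has visited the $\eps$-shell of the boundary?

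First, we show that the inverse of the random map defines a Markov chain that preserves Lebesgue measure. We deduce that $T_\eps=\eps^{-1+o(1)}$ in every convex $C^1$ domain, although a single walk needs only $O(\log(1/\eps))$ steps.

Second, we show that $T_\eps$ is not polynomially bounded in high dimension. For a product of a fixed number of unit balls and $\eps=d^{-3}$, it exceeds $\exp(d^{1/10}/2)$ with probability tending to one. This disproves the bound $\E T_\eps\le\diam(D)^2/\eps^2$ stated by Grohs and Herrmann for convex domains, and every other bound polynomial in $d$ and $\diam(D)/\eps$.
\end{abstract}

\tableofcontents

\section{Introduction}

The walk on spheres (WoS) of Muller \cite{Mu} is a standard Monte Carlo method for the Dirichlet problem. In its classical form it estimates the solution at one point. If the same random directions are used for all starting points, it produces a function, built by composing simple maps. For this reason it underlies the constructions in \cite{GH,BCLPZ,KK} of neural networks that solve elliptic boundary value problems in high dimension.

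One then has to decide when to stop. The obvious rule is to wait until the walk from every starting point has come close to the boundary. This paper studies how long that takes. The answer is governed by exceptional starting points, which depend on the directions and which we find by running the algorithm backwards.

\subsection{A short technical description of the results}

Let $D\subset\R^d$, $d\ge2$, be bounded and open. Put $r(x)={\rm dist}(x,\R^d\setminus D)$ and $D_\eps=\{r\ge\eps\}$. Let $U_1,U_2,\dots$ be independent and uniform on the unit sphere $S^{d-1}$. For all $x\in D$ at once, define
\[
X^x_0=x,\qquad X^x_{n+1}=X^x_n+r(X^x_n)U_{n+1},\qquad N^x_\eps=\inf\{n\ge0:r(X^x_n)<\eps\}.
\]
The \emph{simultaneous absorption time} is $T_\eps=\sup_{x\in D}N_\eps^x$. We write $|A|$ for the volume of a set $A\subset\R^d$.

\begin{main}[Part I; see Theorems \ref{t:general} and \ref{t:smooth}]
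For every bounded open $D$,
\[
\frac{|D|}{2|D\setminus D_\eps|}-1\le\E T_\eps<\infty .
\]
If $D$ is convex and of class $C^1$, then $\E T_\eps=\eps^{-1+o(1)}$ as $\eps\to0$, and $\log T_\eps/\log(1/\eps)\to1$ in probability.
\end{main}

The second part, which is the main result, lets the dimension grow. Let $B^k$ be the open unit ball of $\R^k$.

\begin{main}[Part II; see Theorem \ref{t:main}]
There is an absolute constant $m$ such that, for the convex domains $D=(B^k)^m\subset\R^d$, $d=mk$, and for $\eps=d^{-3}$,
\[
\lim_{k\to\infty}\P\big(T_\eps>\exp(d^{1/10}/2)\big)=1 .
\]
\end{main}

\begin{rem}\rm
(i) The domains in Part II have inradius $1$ and diameter $2\sqrt m$ in every dimension. A walk with a fixed starting point reaches their $d^{-3}$-shell in $O(d\log d)$ expected steps \cite{BCLPZ}.

(ii) Part II cannot be seen by varying one parameter at a time. If $L=\diam(D)/\eps$ is fixed and $d\to\infty$, then $\E T_\eps\le L^2+o(1)$ by Theorem \ref{t:general}. If a smooth convex $D$ is fixed and $\eps\to0$, then $\E T_\eps$ is much smaller than $L^2$ by Part I.

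(iii) The constant $m$ supplied by the proof is very large. The exponents $3$ and $1/10$ are not optimized.
\end{rem}

\subsection{Possible extensions}
We do not determine the growth of $T_\eps$ with $d$ for a single ball or for the cube. We also leave open the exponent of $\eps$ for fixed domains that are not convex or not $C^1$. The duality of Proposition \ref{p:dual} applies in all these cases.

\subsection{On earlier work}

\paragraph{The number of steps of one walk.} For fixed $x$, the size of $N^x_\eps$ is well understood. It is logarithmic in $1/\eps$ for convex domains, and Binder and Braverman \cite{BB} found the sharp rates for general classes of domains. Tail bounds with explicit dependence on $d$ are in \cite{BCLPZ}.

\paragraph{Shared directions.} Grohs and Herrmann \cite{GH} use $T_\eps$ as the number of WoS steps in their networks. Their Lemma 3.6 (we follow the arXiv version) states that $\E T_\eps\le\diam(D)^2/\eps^2$ for every bounded convex $D$. Its proof passes to the translated Brownian motions $x+W_t$, whose embedded walks have the correct law for each $x$ but not jointly in $x$. Beznea, C\^impean, Lupa\c scu-Stamate, Popescu and Zarnescu \cite[Subsection 2.3]{BCLPZ} questioned whether $\E T_\eps$ is finite and independent of the dimension. They avoided the issue by stopping after a deterministic number of steps, as do Kleinberg and Kruse \cite{KK}. Their remark prompted this paper. Pairs of coupled walks for the fractional Laplacian are studied in \cite{Sh}. We know of no earlier result on the true order of $T_\eps$.

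\paragraph{Exceptional points of stochastic flows.} Cranston, Scheutzow and Steinsaltz \cite{CSS} showed that a stochastic flow can have exceptional points with a drift, by repeatedly selecting favourable points; see also \cite{DKK2}. Negative powers of the distance between two trajectories were used as Lyapunov functions by Baxendale and Stroock \cite{BS}. Measures of finite energy carried by a flow were studied by Dolgopyat, Kaloshin and Koralov \cite{DKK1}. We use all three ideas. Those papers concern a fixed smooth flow, while we need estimates for nonsmooth maps as the dimension grows. The diffusion \eqref{e:sde} below is a relative of the Atlas model \cite{BFK}.

\subsection{The contribution of this paper}

\paragraph{The inverse walk.} The WoS drives a typical point to the boundary, but its inverse leaves the uniform distribution invariant, in every bounded open set. In particular, almost surely the WoS fails to converge to the boundary from some starting point.

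\paragraph{Repulsion in a convex domain.} We show that nearby trajectories of the inverse walk repel each other in a product of balls. We prove this first for trajectories separated by a fixed angle. A reflection and a chain of rotations then transfer it to all smaller angles, so the flow never has to be differentiated.

\paragraph{Stopping rules.} Waiting for all starting points can take superpolynomially many steps, even in convex domains. So the argument of \cite{GH} cannot be repaired by a weaker polynomial bound on $\E T_\eps$. The approximation theorems of \cite{BCLPZ,KK}, which use deterministic stopping, are not affected.

\subsection{Plan of the paper}
Section \ref{s:results} contains the statements and Section \ref{s:proofs} the proofs, in the same order. Subsections \ref{ss:dual} and \ref{ss:smooth} give Part I. Part II uses only Proposition \ref{p:dual} from these, and is developed in Subsections \ref{ss:one}--\ref{ss:surv}.

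\section{Presentation of the results}\label{s:results}

\subsection{The inverse walk and general bounds}\label{ss:dual}

Write $\Phi_u(x)=x+r(x)u$. Since $D_\eps$ is compact, $\{T_\eps>n\}$ is a closed condition on $(U_1,\dots,U_n)$, so $T_\eps$ is a stopping time. Also $\P(T_\eps>n+n')\le\P(T_\eps>n)\P(T_\eps>n')$, and hence
\begin{equation}\label{e:submult}
\E T_\eps\le n/\P(T_\eps\le n),\qquad n\ge1.
\end{equation}

\begin{prop}\label{p:dual}
For $z\in D$ and $|u|\le1$, the equation $\rho=r(z+\rho u)$ has a unique solution $\rho(z,u)$. It is continuous and at least $r(z)/2$. Put
\[
\Psi_u(z)=z+\rho(z,u)u,\qquad Z_0^z=z,\qquad Z^z_{n+1}=\Psi_{U_{n+1}}(Z^z_n).
\]
\begin{enumerate}
\item[i)] $\P(T_\eps>n)=\P(\text{there is $z$ with }Z^z_0,\dots,Z^z_n\in D_\eps)$.
\item[ii)] The uniform distribution on $D$ is invariant for the chain $Z$.
\end{enumerate}
\pf{pf:dual}
\end{prop}

We call $Z$ the \emph{inverse walk}.

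\begin{thm}\label{t:general}
Let $D$ be bounded and open, $\kappa=|D\setminus D_\eps|/|D|$ and $L=\diam(D)/\eps$.
\begin{enumerate}
\item[i)] $\P(T_\eps\le n)\le(n+1)\kappa$ and $\E T_\eps\ge\frac1{2\kappa}-1$.
\item[ii)] Almost surely there is $x\in D$ with $\limsup_nr(X^x_n)>0$.
\item[iii)] $\E T_\eps$ is bounded by a function of $L$ alone. For fixed $L$ it is at most $L^2+o(1)$ as $d\to\infty$, uniformly in $D$.
\end{enumerate}
\pf{pf:dual}
\end{thm}

\subsection{The exponent in smooth convex domains}\label{ss:smooth}

\begin{thm}\label{t:smooth}
If $D$ is bounded, convex and of class $C^1$, then $\E T_\eps=\eps^{-1+o(1)}$ as $\eps\to0$, and $\log T_\eps/\log(1/\eps)\to1$ in probability.
\pf{pf:smooth}
\end{thm}

\subsection{Products of balls: one trajectory}\label{ss:one}

From now on in this section, $D=(B^k)^m$ with $m\ge8$ fixed, $d=mk$, and $k$ is large. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $m$ and on other parameters fixed before $k$. They never depend on $k$ or on the starting points. An \emph{absolute} constant depends on nothing.

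Vectors of $\R^d$ are split into blocks $z_1,\dots,z_m\in\R^k$. We replace the law of each $U_n$ by its conditional law given
\begin{equation}\label{e:cond}
\frac1{2m}\le|u_j|^2\le\frac2m,\qquad j=1,\dots,m.
\end{equation}
This event has probability at least $1-e^{-cd}$. We return to the uniform law at the end of the proof of Theorem \ref{t:main}. The new law is invariant under $O(k)^m$, has covariance $I/d$, and satisfies $|u_j|\le1/2$. The block directions $u_j/|u_j|$ are independent and uniform.

For a point $z$ and a direction $u$, put
\[
\hat z_j=\frac{z_j}{|z_j|},\qquad \ell_j=1-|z_j|,\qquad s_j=d\,\ell_j,\qquad \sigma=\min_js_j=d\,r(z),\qquad \xi_j=\langle\hat z_j,u_j\rangle .
\]
By symmetry, the $j$th block of $\E[\rho(z,U)U]$ equals $-\beta_j\hat z_j$, where $\beta_j=-\E[\rho\,\xi_j]$ depends only on $\ell$. A superscript $+$ denotes the value after one step of the inverse walk. A prime refers to a second point $z'$.

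\begin{lem}\label{l:step}
\begin{enumerate}
\item[i)] We have $\frac23r\le\rho\le2r$ and $\beta_j\ge0$. For fixed block norms $|u_j|$, $\rho$ is a function of $(\ell,\xi)$. If all $\ell_j,\ell'_j\le1/4$, then
\begin{align}
|\rho(\ell,\xi)-\rho(\ell',\xi')|&\le C(|\ell-\ell'|+r|\xi-\xi'|),\label{e:lip}\\
\langle\beta-\beta',\ell-\ell'\rangle&\le C|\ell-\ell'|^2/d.\label{e:mono}
\end{align}
\item[ii)] If all $s_j\le\log^2d$, there is a probability vector $\chi$, supported on $\{j:s_j\le(1+d^{-1/3})\sigma\}$, such that
\begin{gather}
s_j^+-s_j=-\sigma\xi_j+O(\sigma|\xi|^2+\sigma^2/d),\label{e:incr}\\
d^2\beta_j=\sigma\chi_j+O(\sigma d^{-1/4}),\qquad d\,\E(s_j^+-s_j)=\sigma\chi_j-\frac{\sigma^2}{2m}+O(\sigma d^{-1/4}).\label{e:drift}
\end{gather}
\end{enumerate}
\pf{pf:one}
\end{lem}

On the time scale $t=n/d$, this leads to the diffusion on $(0,\infty)^m$
\begin{equation}\label{e:sde}
{\rm d}s_j=\sigma\,{\rm d}B_j+\Big(\sigma1_{\{j=j_*\}}-\frac{\sigma^2}{2m}\Big){\rm d}t,
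\end{equation}
where $j_*$ is the first index with $s_{j_*}=\sigma$. Let $\mathcal L$ be its generator.

\begin{lem}\label{l:lyap}
There is a smooth function $\V(s)\ge\max(\sigma^{-1/2},\max_je^{s_j/2m})$, comparable to $(1+\sigma^{-1/2})\max_je^{s_j/2m}$, such that $\mathcal L\V\le C-c\V$. Write $\V(z)=\V(s(z))$ and $\K=\{z:\V(z)\le d^{0.9}\}$. If $\zeta^z$ is the exit time of $Z^z$ from $\K$, then
\begin{equation}\label{e:lyap}
\E[\V(Z^z_n);\,n<\zeta^z]\le e^{-cn/d}\V(z)+C_*,\qquad
\P\Big(\max_{l\le n}\V(Z^z_l)>v\Big)\le\frac{\V(z)+Cn/d}v
\end{equation}
for all $v\le d^{0.9}$, with a constant $C_*=C_*(m)$.
\pf{pf:one}
\end{lem}

On $\K$ we have $d^{-1.8}\le s_j\le2m\log d$. In particular $\K\subset D_\eps$ for $\eps=d^{-3}$.

For $q\in[-1,1]^m$, a \emph{$q$-pair} is a pair of solutions of \eqref{e:sde} in a common filtration, such that the covariation of $B_i$ and $B'_j$ is $\delta_{ij}q_jt$.

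\begin{lem}\label{l:limit}
\begin{enumerate}
\item[i)] Suppose that, as $k\to\infty$, $s(z)$ and $s(z')$ converge in $(0,\infty)^m$ and $\langle\hat z_j,\hat z'_j\rangle\to q_j$. Then the processes $(s(Z^z_{\lfloor td\rfloor}),s(Z^{z'}_{\lfloor td\rfloor}))_{t\ge0}$ are tight, and every limit is a $q$-pair.
\item[ii)] Let $\varpi$ be the law of $m$ independent exponential variables of mean $m$. Solutions of \eqref{e:sde} satisfy $|\E f(s(t))-\int f\,{\rm d}\varpi|\le Ce^{-ct}\V(s(0))$ for all measurable $f$ with $|f|\le\V$.
\end{enumerate}
\pf{pf:one}
\end{lem}

\subsection{Products of balls: two trajectories}\label{ss:two}

The curvature of the balls pulls two trajectories together, and the difference between their step lengths pushes them apart. The next proposition shows that, for large $m$, this difference is large even when the two driving noises are strongly correlated. It is essential that $c_0$ does not depend on $\tau$.

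\begin{prop}\label{p:sens}
There is an absolute constant $c_0>0$ such that for each $\tau\in(0,\frac12]$ one can choose $m=m(\tau)\ge8$ with the following property. For each $R_0$ there is an integer $t_0$ such that every $q$-pair started in $\{\V\le R_0\}$ satisfies
\[
\E\int_0^{t_0}(\sigma-\sigma')^2\,{\rm d}t\ge c_0^2\Big(\frac{\#A}m\Big)^2t_0
\]
whenever $q_j\le\cos\tau$ for all $j\in A$.
\pf{pf:two}
\end{prop}

We now fix, in this order,
\begin{equation}\label{e:const}
\tau=\min(1/2,\,c_0/5000),\qquad m=m(\tau),\qquad R_0=10(1+C_*),\qquad t_0,\qquad n_0=t_0d .
\end{equation}
Let $\phi_j\in[0,\pi/2]$ be the angle between the lines $\R z_j$ and $\R z_j'$. For a fixed block $i$, define the normalized step lengths and their norm by
\[
\varrho_n(z)=\frac{\rho(Z_n^z,U_{n+1})}{|Z^z_{n,i}|},\qquad\|\varrho\|^2=d\sum_{n<n_0}\varrho_n^2 .
\]

\begin{lem}\label{l:small}
There is a constant $\Gamma$ such that, if $\V(z')\le R_0$ and $0<\phi\le\min(\tau,\phi_1,\dots,\phi_m)$, then
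\[
\E\min\big(\|\varrho(z)-\varrho(z')\|,\Gamma\phi\big)^2\ge\Big(\frac{c_0}{32\tau}\Big)^2t_0\phi^2\ge20000\,t_0\phi^2 .
\]
\pf{pf:two}
\end{lem}

We measure the separation of two points by
\[
w_i=|z_i\wedge z_i'|^2=|z_i|^2|z_i'|^2\sin^2\phi_i,\qquad F(z,z')=\sum_{i=1}^m(\tau^2/w_i)^p,\qquad p=d^{0.9}.
\]

\begin{prop}\label{p:energy}
For all $z,z'\in\K$ and $n\ge0$,
\[
\E\big[F(Z^z_n,Z^{z'}_n);\ n<\zeta^z\wedge\zeta^{z'}\big]\le4e^{-pn/(md^2)}F(z,z')+d .
\]
\pf{pf:two}
\end{prop}

\subsection{Keeping trajectories alive}\label{ss:surv}

Proposition \ref{p:energy} keeps a population of trajectories spread out. By the next lemma, some part of such a population moves in any desired direction at each step.

\begin{lem}\label{l:steer}
Let $\lambda=d^{0.1}$. Let $\mu$ be a probability measure on $S^{k-1}$ with $\mu\otimes\mu\{|a-a'|<\tau/2\}\le e^{-\lambda^2}$. If $\omega$ is uniform on $S^{k-1}$, then with probability at least $1-e^{-\lambda}$,
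\[
\mu\{a:\sqrt\lambda\le\sqrt k\,\langle a,\omega\rangle\le\lambda\}\ge e^{-C\lambda}.
\]
\pf{pf:surv}
\end{lem}

\begin{thm}\label{t:main}
Let $m$ be as in \eqref{e:const}, $D=(B^k)^m$, $d=mk$ and $\eps\le d^{-3}$. For the WoS with uniform directions,
\[
\P\big(T_\eps>\exp(d^{1/10}/2)\big)\to1\qquad\text{as }k\to\infty .
\]
\pf{pf:surv}
\end{thm}

\section{Proofs of the results}\label{s:proofs}

\subsection{Proofs for Subsection \ref{ss:dual}}\label{pf:dual}

\begin{proof}[Proof of Proposition \ref{p:dual}]
The function $t\mapsto r(z+tu)-t$ is positive at $0$ and negative for large $t$. Suppose it has zeros $t_1<t_2$. Then the closed ball $\overline B(z+t_1u,t_1)$ lies in $B(z+t_2u,t_2)\cup\{z\}\subset D$, which contradicts $r(z+t_1u)=t_1$. So the zero is unique, and therefore continuous in $(z,u)$. Since $r$ is $1$-Lipschitz, $r(z)\le2\rho$.

i) For $x,z\in D$ and $|u|=1$, we have $x=\Psi_u(z)$ if and only if $z=\Phi_{-u}(x)$. So reversing a WoS path in $D_\eps$ with directions $u_1,\dots,u_n$ gives an inverse path with directions $-u_n,\dots,-u_1$, and conversely.

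ii) The Lipschitz map $\Phi_{-u}$ is a bijection from $\Psi_u(D)$ onto $D$, with Jacobian $1-\langle\nabla r,u\rangle\ge0$. If $x\in D\setminus\Psi_u(D)$, then $x-r(x)u$ is a nearest boundary point. So $\nabla r(x)=u$ if the gradient exists, and the Jacobian vanishes. The area formula gives
\[
|\Psi_u^{-1}(A)|=\int_A(1-\langle\nabla r(x),u\rangle)\,{\rm d}x
\]
for Borel $A\subset D$. The average over $u$ is $|A|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
i) Start the inverse walk from an independent uniform point. At each time it is outside $D_\eps$ with probability $\kappa$. This gives the first claim, and then $\E T_\eps\ge\sum_{n\ge1}(1-n\kappa)^+\ge\frac1{2\kappa}-1$.

ii) Let $(Z_n,U_n)_{n\in\mathbb Z}$ be a stationary version of the inverse walk. Then $(Z_{-n})_{n\ge0}$ is a WoS path for the independent uniform directions $-U_0,-U_{-1},\dots$. Each $Z_{-n}$ is uniform, so $r(Z_{-n})\to0$ has probability zero by Fatou's lemma. The set of direction sequences admitting a path with $\limsup r>0$ is analytic, hence measurable, and so it has probability one.

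iii) Let $n=\lfloor L^2\rfloor+1$, and choose $\delta>0$ with $(1-n\delta)n>L^2$. Suppose that $\langle U_l,U_{l'}\rangle\ge-\delta$ for all $l,l'\le n$. Then for any numbers $r_l\ge\eps$,
\[
\Big|\sum_{l\le n}r_lU_l\Big|^2\ge(1-n\delta)\sum_{l\le n}r_l^2>\diam(D)^2,
\]
so $T_\eps<n$. The probability $\pi_d$ of this event is positive, depends only on $d$ and $L$, and tends to $1$ as $d\to\infty$. Using consecutive groups of $n$ directions, we get $\E T_\eps\le n/\pi_d-1$.
\end{proof}

\subsection{Proofs for Subsection \ref{ss:smooth}}\label{pf:smooth}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
By convexity, $D_\eps$ contains a homothetic copy of $D$ with ratio $1-\eps/\max r$. So $|D\setminus D_\eps|=O(\eps)$, and the lower bounds follow from Theorem \ref{t:general}.

For the upper bounds, fix $\delta\in(0,1)$. We construct a set of sequences of $O(\log(1/\eps))$ directions, of probability at least $c\,\eps^{\delta+(1+\delta)^3}$, under which the inverse walk takes every point of $D_\eps$ out of $D_\eps$. Proposition \ref{p:dual}, \eqref{e:submult} and Markov's inequality then finish the proof. Constants here depend on $D$ and $\delta$, but not on $\eps$.

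Let $\nu(z)$ be the inward unit normal at a boundary point nearest to $z$. It is a supergradient of $r$, which is concave on $D$. So for $y=\Psi_u(z)=z+r(y)u$,
\begin{equation}\label{e:conv}
r(y)(1-\langle\nu(z),u\rangle)\le r(z)\le r(y)(1-\langle\nu(y),u\rangle).
\end{equation}
Say that a word $(u_1,\dots,u_n)$ \emph{lifts} a set $K\subset S^{d-1}$, with margin $\eta>0$, if $\prod_l(1+\eta-\langle\nu,u_l\rangle)\le\frac12$ for all $\nu\in K$. For such a word,
\begin{equation}\label{e:lift}
\nu(z)\in K\quad\Longrightarrow\quad r(Z_n^z)\ge\min(2r(z),c),\qquad c=c(n,\eta,D)>0 .
\end{equation}
Indeed, the normal is uniformly continuous on $\partial D$. If all the $r(Z^z_l)$ are below a small constant, then $|\nu(Z^z_l)-\nu(z)|\le\eta$, and \eqref{e:conv} gives $r(Z^z_n)\ge2r(z)$. Otherwise we use that a step at most halves $r$.

\emph{Step 1: away from the boundary.} By Jensen's inequality, $\E\log(1+\eta-\langle\nu,U\rangle)<0$ for small $\eta$. By the uniform law of large numbers, a random word of a large fixed length lifts $S^{d-1}$ with probability at least $2^{-\delta}$. By \eqref{e:lift}, any $\lceil\log_2(1/\eps)\rceil$ such words in a row map $D_\eps$ into a fixed set $D_c$. This has probability at least $\eps^\delta/2$.

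\emph{Step 2: into a small cap.} Fix an orthonormal basis $e,e_1,\dots,e_{d-1}$, and let $h(z)=\max_{y\in\overline D}\langle y-z,e\rangle$. Then
\[
r(z)\le h(z)\le r(z)+\diam(D)|\nu(z)+e| .
\]
Let $h_0>0$ and $K=\{\nu:|\nu+e|\ge h_0/(2\diam(D))\}$. Consider the word with the $2(d-1)$ letters $\gamma e\pm\sqrt{1-\gamma^2}\,e_j$. It satisfies
\[
\prod_l(1-\langle\nu,u_l\rangle)=\prod_j\big[(1-\gamma\langle\nu,e\rangle)^2-(1-\gamma^2)\langle\nu,e_j\rangle^2\big].
\]
For small $\gamma>0$ this is less than $1$ on the compact set $K$. So a fixed repetition of the word lifts $K$ with some margin.

Apply this lifting word repeatedly to a point of $D_c$. Every letter decreases $h$. As long as $h\ge h_0$, either $r\ge h_0/2$ or $\nu\in K$. By \eqref{e:lift}, $r$ then stays bounded below, so each word decreases $h$ by a fixed amount. Hence some finite word maps $D_c$ into $\{h<h_0\}$. By compactness all nearby words do the same, and they have positive probability independent of $\eps$.

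\emph{Step 3: down to the shell.} Put $\xi=\langle u,e\rangle$. Let $\mathbb Q$ be the law with density proportional to $(1+\xi)1_{\{1+\xi\ge2\eta\}}$ with respect to the uniform law. Let $H$ be its relative entropy, and let $Y=\log(1-\eta+\xi)$. As $\eta\to0$, both $H$ and $\E_{\mathbb Q}Y$ tend to $\E[(1+\xi)\log(1+\xi)]>0$. Fix $\eta$ with $H\le(1+\delta)\E_{\mathbb Q}Y$.

Since $D$ is $C^1$, there is $h_1\in(0,1)$ such that $|\nu+e|\le\eta$ on $\{h\le h_1\}$. By \eqref{e:conv}, a step from this set multiplies $r$ by at most $e^{-Y}$. Choose $M$ so that $\sum_{l\ge1}e^{-(Y_1+\dots+Y_l)}\le M$ with $\mathbb Q$-probability at least $3/4$, and take $h_0=h_1/(1+M)$ in Step 2. On this event every trajectory from $\{h<h_0\}$ has length at most $Mh_0$ and stays in $\{h\le h_1\}$.

Let $n=\lceil(1+\delta)\log(1/\eps)/\E_{\mathbb Q}Y\rceil$. By the law of large numbers, for small $\eps$ the following hold together with $\mathbb Q$-probability at least $1/2$: all these trajectories have $r<\eps$ at time $n$, and the likelihood ratio of the $n$ directions is at most $e^{(1+\delta)Hn}$. Under the uniform law this event has probability at least $c\,\eps^{(1+\delta)^3}$. Concatenating the three steps gives the required set of sequences.
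\end{proof}

\subsection{Proofs for Subsection \ref{ss:one}}\label{pf:one}

\begin{proof}[Proof of Lemma \ref{l:step}]
i) We have $\rho=\min_j\rho_j$, where $\rho_j$ solves $t+|z_j+tu_j|=1$. The left side has slope in $[\frac12,\frac32]$ and increases with $\xi_j$. So $\frac23\ell_j\le\rho_j\le2\ell_j$, and $\beta_j\ge0$ by the symmetry of $\xi_j$. For $\ell_j\le1/4$, implicit differentiation gives $|\partial\rho_j/\partial\ell_j|\le C$ and $|\partial\log\rho_j/\partial\xi_j|\le C$. This proves \eqref{e:lip}. We also record that
\begin{equation}\label{e:exact}
\ell_j^+=\ell_j-\rho\xi_j-\rho^2h_j,\qquad h_j=\frac{|u_j|^2-\xi_j^2}{|z_j+\rho u_j|+|z_j|+\rho\xi_j}.
\end{equation}
In this range $h_j$ is a bounded Lipschitz function of $(\ell_j,\xi_j,\rho)$.

Now let $u$ be any vector of the closed unit ball with $\max_j|u_j|<1$. The set $\{(z,t):t+|z_j+tu_j|\le1\ \forall j\}$ is convex, so $\rho(\cdot,u)$ is concave. It is Lipschitz with constant $\Lambda(u)=(1-\max_j|u_j|)^{-1}$, and $\rho\le\Lambda r$. For the uniform laws on the sphere and on the ball, each fixed moment of $\Lambda$ is bounded as $k\to\infty$. Hence the conditioning \eqref{e:cond} changes $b(z)=\E[\rho(z,U)U]$ by a function of size $O(e^{-cd}r)$ and Lipschitz constant $O(e^{-cd})$. We may therefore compute $b$ with the uniform law.

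For almost every $u$ the minimizing index is unique. Differentiating $\rho=r(z+\rho u)$ then gives
\[
\nabla_z\rho=\frac{\nu}{1-\langle\nu,u\rangle},\qquad\nabla_u\rho=\rho\nabla_z\rho,\qquad\nu=\nabla r(z+\rho u).
\]
By the divergence theorem, with $\widetilde U$ uniform in the unit ball,
\begin{equation}\label{e:div}
b(z)=\tfrac1d\,\E\big[(\rho\nabla_z\rho)(z,\widetilde U)\big].
\end{equation}
Concavity gives $\langle\rho\nabla_z\rho-\rho'\nabla_z\rho',z-z'\rangle\le\Lambda^2|z-z'|^2$. So $\langle b(z)-b(z'),z-z'\rangle\le C|z-z'|^2/d$. Taking $\hat z_j'=\hat z_j$ for all $j$ yields \eqref{e:mono}.

ii) We have $d\rho=\sigma(1+O(|\xi|+r))$, so \eqref{e:exact} gives \eqref{e:incr}. Outside an event of probability $d^{-10}$, the vector $\widetilde U$ has $|\xi|\le d^{-1/2}\log d$ and $\max_j|u_j|\le\frac12$. In that case the minimizing index $j$ has $s_j\le(1+d^{-1/3})\sigma$. Moreover $\rho\nabla_z\rho$ is within $O(rd^{-1/4})$ of the vector $-r\hat z_j$ placed in block $j$. Let $\chi$ be the conditional law of this index. Then \eqref{e:div} gives the first formula in \eqref{e:drift}. The second follows from \eqref{e:exact}, because $h_j=\frac12|u_j|^2+O(\xi_j^2+\ell_j)$ and $\E|u_j|^2=1/m$.
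\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lyap}]
Let $\mathcal L_i=\frac{\sigma^2}2\sum_j(\partial_j^2-\frac1m\partial_j)+\sigma\partial_i$. We show that $\mathcal L_i\V\le C-c\V$ whenever $s_i\le2\sigma$. For $I\subset\{1,\dots,m\}$ let $|s_I|^2=\sum_{j\in I}s_j^2$, and put
\[
\Xi=\sum_{1\le\#I\le3}100^{\#I}|s_I|^{-1/2},\qquad\Theta=\sum_je^{s_j/2m},\qquad\V=(K+\Xi)\Theta,
\]
with $K\ge1$ to be chosen. Direct calculation gives
\[
\mathcal L_i|s_I|^{-1/2}\le\frac{\sigma^2}4\Big(\frac52-\#I-2\cdot1_{\{i\in I\}}\Big)|s_I|^{-5/2}+C\sqrt\sigma .
\]
The bracket is at most $-\frac12$ if $i\in I$ or $\#I=3$, and at most $\frac32$ otherwise. In the latter case the term of $I$ is absorbed by that of $I\cup\{i\}$, since $|s_{I\cup\{i\}}|\le\sqrt5|s_I|$ and $100>3\cdot5^{5/4}$. The term of $\{i\}$ is left over, so $\mathcal L_i\Xi\le-c\,\Xi+C\sqrt\sigma$. Since $\langle\nabla\Xi,\nabla\Theta\rangle\le0$,
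\[
\frac{\mathcal L_i\V}\V\le\frac{-c\,\Xi+C\sqrt\sigma}{K+\Xi}-\frac{\sigma^2}{8m^2}+\frac\sigma{2m}\min\Big(1,\frac{e^{\sigma/m}}\Theta\Big).
\]
The function $\Xi$ is comparable to $\sigma^{-1/2}$. So for large $K$ the first two terms sum to at most $-c'(1+\sigma^2)$. Outside a compact subset of $(0,\infty)^m$, the last term is at most $c'(1+\sigma^2)/2$. This proves the claim.

Next let $z\in\K$. We have $|\nabla^l\V|\le C(1+1/\sigma)^l\V$ for $l\le3$. On the event $|\xi|\le d^{-1/2}\log d$, expand $\V^+$ to second order and use \eqref{e:incr} and \eqref{e:drift}. The complement has probability at most $d^{-10}$. On it we use $\V^+\le C\V^2$, which holds because $\sigma^+\ge\frac23\sigma$ and $s_j^+\le2s_j$. We obtain
\[
\E\V^+=\V+\frac1d\sum_i\chi_i\mathcal L_i\V+o(\V/d)\le(1-c/d)\V+C/d .
\]
Iteration and optional stopping give \eqref{e:lyap}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:limit}]
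Let $\zeta_U$ be the first $n$ for which the matrix with columns $U_1,\dots,U_n$ has operator norm greater than $d^{1/3}$. The Gram matrix has expected squared Hilbert--Schmidt norm $n+n(n-1)/d$. So for fixed $t$,
\begin{equation}\label{e:op}
\P(\zeta_U\le td)\to0,\qquad\text{and}\qquad|Z_n-Z_0|\le d^{1/3}\Big(\sum_{l<n}\rho(Z_l,U_{l+1})^2\Big)^{1/2}\quad\text{for }n<\zeta_U .
\end{equation}

i) By \eqref{e:lyap} we may stop both chains when they leave a large compact subset of $(0,\infty)^m$. Before that time \eqref{e:op} gives $|Z_n-Z_0|=o(1)$, so the inner products of the block directions stay within $o(1)$ of $q_j$.

By \eqref{e:incr} and \eqref{e:drift}, the increments have means $O(1/d)$ and fourth moments $O(d^{-2})$. Up to $o(1/d)$, their covariances are $\delta_{ij}\sigma^2/d$, $\delta_{ij}\sigma'^2/d$ and $\delta_{ij}q_j\sigma\sigma'/d$. So the processes are tight. Every limit is a continuous semimartingale with these covariations and with drift $\sigma\chi_j(t)-\sigma^2/2m$, where $\chi(t)$ is a probability vector supported on the minimal coordinates. For $i\ne j$, the difference $s_i-s_j$ has quadratic variation rate $2\sigma^2>0$. By the occupation formula it spends zero time at $0$, and we obtain \eqref{e:sde}.

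ii) We use two standard results, in the coordinates $\log s_j$. First, a nonexplosive martingale problem with a continuous positive definite diffusion matrix and a locally bounded drift is well posed and strong Feller \cite[Chapters 7 and 10]{SV}. Our process does not explode, by Lemma \ref{l:lyap}. By nondegeneracy it charges every open set at each positive time, so compact sets are petite for its skeleton chains.

Second, for such a process, an inequality $\mathcal L\V\le C-c\V$, where $\V\ge1$ has compact sublevel sets, implies the stated exponential convergence to a unique invariant law \cite[Theorem 6.1]{MT}. Under the uniform law on $D$, the law of $s$ tends to $\varpi$. So $\varpi$ is invariant, by Proposition \ref{p:dual} and part i).
\end{proof}

\subsection{Proofs for Subsection \ref{ss:two}}\label{pf:two}

\begin{proof}[Proof of Proposition \ref{p:sens}]
In this proof $c$ and $C$ are absolute. Write $[f]=t^{-1}\E\int_0^tf$. The symbol $o(1)$ refers to $t\to\infty$ with $m$ and $R_0$ fixed, uniformly over the pairs. Put $a=\#A/m$ and $\eta=[(\sigma-\sigma')^2]^{1/2}$.

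By Lemma \ref{l:limit}, averages of polynomially bounded functions of $s$ alone, or of $s'$ alone, tend to their $\varpi$-means. Under $\varpi$, $\sigma$ is exponential with mean $1$, and $j_*$ is uniform and independent of $\sigma$. In particular $\eta\le C$. The sums $Y=\sum_je^{-s_j}$ and $S=\sum_j(1+s_j^2)^{-1/2}$ have independent terms in $[0,1]$. Their $L^8(\varpi)$ norms are therefore at most $C$ and $C\log m$, respectively. For each of the three functions below, It\^o's formula shows that its drift has average $o(1)$.

Let $E=\{j_*\in A,\ 1\le\sigma\le2\}$, so that $[1_E]\ge ca-o(1)$. We split $E$ according to whether $s'_{j_*}>3$.

\emph{First function: $(Y-Y')^2$.} The process $Y$ has drift $\frac12(1+\frac1m)\sigma^2Y-\sigma e^{-\sigma}$. Since $q_j\le1$, the drift of $(Y-Y')^2$ is at least
\[
\sum_j(\sigma e^{-s_j}-\sigma'e^{-s_j'})^2-C|Y-Y'|\big(1+(\sigma+\sigma')Y'\big)|\sigma-\sigma'| .
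\]
Keep only the term $j=j_*$ and use H\"older's inequality. This gives $[\sigma^2(e^{-\sigma}-e^{-s'_{j_*}})^2]\le C\eta+o(1)$. Hence
\begin{equation}\label{e:far}
[1_E1_{\{s'_{j_*}>3\}}]\le C\eta+o(1).
\end{equation}

\emph{Second function: $H_j=(1+s_j^2+s_j'^2)^{1/2}$, for $j\in A$.} The second order part of its drift is
\[
\frac{\sigma^2(1+s_j'^2)+\sigma'^2(1+s_j^2)-2q_j\sigma\sigma's_js_j'}{2H_j^3}\ge\frac{\tau^2(\sigma\wedge\sigma')^2}{6H_j},
\]
because $q_j\le1-\tau^2/3$. The first order part is at least $\sigma^21_{\{j=j_*\}}/H_j-(\sigma^2+\sigma'^2)/2m$. Therefore $[(\sigma\wedge\sigma')^2/H_j]\le C/(m\tau^2)+o(1)$. Now $\sigma^2+\sigma'^2=2(\sigma\wedge\sigma')^2+|\sigma^2-\sigma'^2|$ and $\sum_j1/H_j\le S$. So
\begin{equation}\label{e:occ}
\sum_{j\in A}\Big[\frac{\sigma^2+\sigma'^2}{H_j}\Big]\le\frac{Ca}{\tau^2}+C\eta\log m+o(1).
\end{equation}

\emph{Third function: $f(H_j)$, where $f'(H)=\log(1+m/H)$.} We have $f'>0$ and $-1/H\le f''\le0$. The quadratic variation rate of $H_j$ is at most $\sigma^2+\sigma'^2$. So the drift is at least
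\[
f'(H_j)\frac{\sigma^21_{\{j=j_*\}}}{H_j}-f'(H_j)\frac{\sigma^2+\sigma'^2}{2m}-\frac{\sigma^2+\sigma'^2}{2H_j}.
\]
The middle term has average $O(1/m)+o(1)$ with an absolute constant, because $H_j\ge\max(1,s_j)$ and $s_j/m$ is a standard exponential variable under $\varpi$. On $E\cap\{s'_{j_*}\le3\}$ we have $H_{j_*}\le4$, so the first term with $j=j_*$ is at least $c\log m$. Summing over $j\in A$ and using \eqref{e:occ}, we get
\[
[1_E1_{\{s'_{j_*}\le3\}}]\le\frac{Ca}{\tau^2\log m}+C\eta+o(1).
\]

Together with \eqref{e:far}, this gives $ca\le Ca/(\tau^2\log m)+C\eta+o(1)$. Choose $m$ so that the first term on the right is at most $ca/3$, and then choose $t=t_0$ large. Then $\eta\ge c_0a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:small}]
Write $W=\|\varrho(z)-\varrho(z')\|$, and let $\|\cdot\|_q$ denote the $L^q(\P)$ norm.

\emph{Step 1: a reflection.} The sets $\{j:2^l\phi\le\min(\phi_j,\tau)<2^{l+1}\phi\}$, $l\ge0$, partition the blocks. So one of them, $A$, has $a:=\#A/m\ge\max(2^{-l-1},1/m)$. Put $\psi=2^l\phi\le\tau$.

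Let $z''$ be obtained from $z'$ by reflecting $z'_j$ in the line $\R z_j$, for each $j\in A$. This element of $O(k)^m$ fixes $z$. So $\|\varrho(z)-\varrho(z'')\|$ has the same law as $W$, and for every $v>0$,
\begin{equation}\label{e:mirror}
\big\|\min(\|\varrho(z')-\varrho(z'')\|,v)\big\|_2\le2\|\min(W,v)\|_2 .
\end{equation}

\emph{Step 2: a chain of rotations.} We have $z''=Oz'$, where $O$ rotates a plane of block $j$ by $2\phi_j$ for each $j\in A$. Let $J=1$ if $\psi>\tau/2$, and $J=\lceil\tau/\psi\rceil$ otherwise. Then $J\le2\tau/\psi$, and $2J\phi_j\in[\tau,\pi]$ for $j\in A$. Put $y^b=O^bz'$ for $0\le b\le J$. These points have the same coordinates $s$, and $|y^0-y^1|\le C\psi$.

Let $R$ be a large constant. Let $\zeta_b$ be the minimum of $n_0$, $\zeta_U$, and the first $n$ at which $d\sum_{n'<n}\varrho_{n'}(y)^2>R^2$ for $y=y^b$ or $y=y^{b+1}$. Define
\[
W_b^2=d\sum_{n<\zeta_b}\big(\varrho_n(y^b)-\varrho_n(y^{b+1})\big)^2,\qquad0\le b<J.
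\]
By rotation invariance all the $W_b$ have the same law. Apply the triangle inequality to the sequences cut at time $\min_b\zeta_b$. On $\{\zeta_U\ge n_0\}$ it gives
\begin{equation}\label{e:chain}
\sum_bW_b\ge\min\big(\|\varrho(y^0)-\varrho(y^J)\|,\ (R-\|\varrho(y^0)\|)^+\big).
\end{equation}

Consider any sequence of such data with $k\to\infty$. By Lemma \ref{l:limit}, along a subsequence the trajectories of $y^0$ and $y^J$ converge to a $q$-pair with $q_j\le\cos\tau$ on $A$. The two norms in \eqref{e:chain} converge jointly in law to the $L^2(0,t_0)$ norms of $\sigma-\sigma'$ and $\sigma$. The limits have fourth moments bounded by a constant, by Lemma \ref{l:limit}~ii). So we can choose $R$, independently of the data, for which Proposition \ref{p:sens} and Fatou's lemma give $J\|W_0\|_2\ge\frac12c_0a\sqrt{t_0}$ for all large $k$. Thus
\begin{equation}\label{e:second}
\|W_0\|_2\ge\frac{c_0a\psi\sqrt{t_0}}{4\tau}.
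\end{equation}

\emph{Step 3: a fourth moment.} Along the trajectories $Z,Z'$ of $y^0,y^1$, put $Q^2=|s-s'|^2+|Z-Z'|^2$ and $\bar r=r+r'$. Then $Q_0\le C\psi$. Before time $\zeta_0$ we have $\bar r\le C/\sqrt d$ and $d\sum\bar r^2\le C$, because $r^+=\rho\le\varrho$. Also all $\ell_j,\ell'_j\le1/4$, by \eqref{e:op}.

The following bounds hold in $L^8$, conditionally on the past. We have $|\xi|=O(d^{-1/2})$ and $|\xi-\xi'|=O(Qd^{-1/2})$. By \eqref{e:lip}, $\rho-\rho'$, $\varrho-\varrho'$ and the increment of $Z-Z'$ are $O(Q/d)$.

By \eqref{e:exact}, the increment of $s-s'$ is a sum of two terms, which we bound in conditional $L^4$. The term $-d(\rho\xi-\rho'\xi')$ has size $O((d^{-1/2}+\sqrt d\,\bar r)Q)$. Its mean is $d(\beta-\beta')$, whose inner product with $s-s'$ is at most $CQ^2/d$ by \eqref{e:mono}. The term $-d(\rho^2h-\rho'^2h')$ has size $O(\bar rQ)$. Now use
\[
|x+y|^4\le|x|^4+4|x|^2\langle x,y\rangle+C(|x|^2|y|^2+|y|^4)
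\]
and $2\bar r\le1/d+d\bar r^2$. The conditional expectation of $(Q^+)^4$ is at most $(1+C/d+Cd\bar r^2)Q^4$. Hence $\E[Q_n^4;n<\zeta_0]\le C\psi^4$, and Minkowski's inequality gives $\|W_0\|_4\le C\psi$.

\emph{Step 4: conclusion.} By Step 3 there is a constant $\Gamma_0$ such that truncating $W_0$ at $\Gamma_0\psi$ costs at most a factor $2$ in \eqref{e:second}. By \eqref{e:mirror},
\[
\|\min(W,\Gamma_0\psi)\|_2\ge\frac{c_0a\psi\sqrt{t_0}}{16\tau}.
\]
Take $\Gamma=m\Gamma_0$. Then $\min(W,\Gamma\phi)\ge\min(1,m2^{-l})\min(W,\Gamma_0\psi)$, and $a\min(2^l,m)\ge\frac12$. This proves the first inequality of the lemma. The second follows from \eqref{e:const}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:energy}]
We may assume that all $w_i>0$. Let $\zeta=\zeta^z\wedge\zeta^{z'}$.

\emph{Step 1: one step in one block.} Fix $i$ and write $w=w_i$. Split $u_i=u^\parallel+u^\perp$ with respect to the plane spanned by $z_i,z_i'$, and let $v=\rho'z_i-\rho z_i'$. One step changes $z_i\wedge z_i'$ into $z_i\wedge z_i'+v\wedge u_i$. Define $\alpha$ by $v\wedge u^\parallel=\alpha\,z_i\wedge z_i'$. Then
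\begin{equation}\label{e:wedge}
\frac{w^+}w=(1+\alpha)^2+\gamma,\qquad\gamma=\frac{|v|^2|u^\perp|^2}w,\qquad|\alpha|\le\theta\sqrt\gamma,\qquad\theta=\frac{|u^\parallel|}{|u^\perp|}.
\end{equation}
Moreover $\E\alpha=-\beta_i/|z_i|-\beta_i'/|z_i'|$, and $\P(1+\theta^2>x)=x^{-(k-2)/2}$ for $x\ge1$. Put $P=2p$, $g=\min(P\gamma,1)$ and $H=(w^+/w)^{-P}e^{g/10}$. We claim that for $z,z'\in\K$,
\begin{equation}\label{e:super}
\E H\le1+6p(\beta_i+\beta_i')+d^{-5}.
\end{equation}

Let $e$ be a unit vector of the plane orthogonal to $z_i$. A tilde denotes the effect of changing the sign of $\langle u_i,e\rangle$. This preserves $\rho$, $\theta$ and the law of $u$, and it changes $\xi_i'$ by $O(\sqrt w)$. By \eqref{e:lip}, $|\tilde\rho'-\rho'|\le Cr'\sqrt w$. In the basis $\hat z_i,e$, with $e$ oriented so that $\langle z_i',e\rangle>0$,
\[
\alpha=\frac{(\rho'|z_i|-\rho\langle z_i',\hat z_i\rangle)\langle u_i,e\rangle}{\sqrt w}+\frac{\rho\,\xi_i}{|z_i|}.
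\]
Consequently
\begin{equation}\label{e:pair}
|\alpha+\tilde\alpha|+|\sqrt\gamma-\sqrt{\tilde\gamma}|\le C(r+r')=o(1/P).
\end{equation}

On the event $\{P\theta^2\le10^{-4}\}$ we show that
\begin{equation}\label{e:HH}
H+\tilde H\le2-2P(\alpha+\tilde\alpha).
\end{equation}
Suppose first that $P\gamma\le1$ and $P\tilde\gamma\le1$. Then $P|\alpha|\le\sqrt g/100$ and $\log(w^+/w)\ge2\alpha+\gamma/2$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
\[
H\le e^{-2P\alpha-0.4g}\le1-2P\alpha .
\]
The same holds with tildes, and \eqref{e:HH} follows. In the remaining case, $P\gamma$ and $P\tilde\gamma$ are both at least $0.9$, by \eqref{e:pair}. Then $|\alpha|\le\gamma/90$, so $w^+/w\ge1+0.87/P$ and $H\le\frac12$. Likewise $\tilde H\le\frac12$, while the right side of \eqref{e:HH} is $2-o(1)$.

Off this event, \eqref{e:wedge} still gives $w^+/w\ge(1+\theta^2)^{-1}$, and
\[
\E[(1+\theta^2)^P;\,P\theta^2>10^{-4}]\le e^{-cd^{0.1}}.
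\]
The right side of \eqref{e:HH} is always positive. So $\E H\le1-2P\,\E\alpha+d^{-5}$, which gives \eqref{e:super}.

\emph{Step 2: gain and loss.} Let $n_1=n_0\lceil\log d\rceil^3$ and $\delta=pn_1/(md^2)$. Along the two trajectories define
\[
{\sf G}=\frac1{10}\sum_{n<n_1\wedge\zeta}g_n,\qquad{\sf L}=\sum_{n<n_1\wedge\zeta}\big(6p(\beta_{i,n}+\beta'_{i,n})+d^{-5}\big).
\]
By \eqref{e:drift}, $0\le{\sf L}=o(1)$ uniformly. By \eqref{e:super}, the process $w_n^{-2p}e^{{\sf G}-{\sf L}}$, with the sums taken up to time $n$, is a supermartingale until $n_1\wedge\zeta$. Hence
\begin{equation}\label{e:crude}
\E[w_n^{-2p};\,n<\zeta]\le2w_0^{-2p}\qquad(n\le n_1).
\end{equation}
Put ${\sf G}^*=\min({\sf G},1)$ if $\zeta>n_1$, and ${\sf G}^*=1$ otherwise. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:CS}
\E[w_{n_1}^{-p};\,n_1<\zeta]\le w_0^{-p}\big(\E e^{{\sf L}-{\sf G}^*}\big)^{1/2}\le w_0^{-p}\big(1+2\E{\sf L}-\tfrac12\E{\sf G}^*\big)^{1/2}.
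\end{equation}

To bound the loss, write $[f]=n_1^{-1}\E\sum_{n<n_1\wedge\zeta}f_n$. The total change of $s_j$ is $O(\log d)=o(n_1/d)$. So \eqref{e:drift} gives $[\sigma\chi_j]=[\sigma^2]/2m+o(1)$. Summing over $j$, we get $[\sigma^2]=2[\sigma]+o(1)$, and hence $[\sigma^2]\le4+o(1)$. Therefore $[d^2\beta_i]\le(2+o(1))/m$. The same holds for $\beta'_i$, so
\begin{equation}\label{e:loss}
\E{\sf L}\le25\,\delta .
\end{equation}

\emph{Step 3: the gain.} Let $\bar w=\min(\tau^2,w_1,\dots,w_m)$ at time $0$, and suppose that $w_i\le2\bar w$ at time $0$. We claim that
\begin{equation}\label{e:gain}
\E{\sf G}^*\ge110\,\delta .
\end{equation}
Since $\delta\to0$, this is clear if $\P(\zeta\le n_1)\ge\frac1{10}$. Assume the contrary.

Divide $[0,n_1)$ into periods of length $n_0$. Call a period \emph{regular} if at its start $\zeta$ has not occurred, $\V(Z^{z'})\le R_0$, and all $w_j\ge\phi^2$, where $\phi^2=\bar w/2$. By \eqref{e:lyap}, \eqref{e:const} and \eqref{e:crude}, every period after the first $O(\log d)$ is regular with probability at least $0.8-o(1)$. So the expected number of regular periods is at least $n_1/(2n_0)$.

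Let $\Sigma$ be the sum, over the regular periods, of $\min(\|\varrho-\varrho'\|,\Gamma\phi)^2$, with the norm taken over that period. Put ${\sf G}_0=p\Sigma/(90md\phi^2)$. Then ${\sf G}_0\le C\delta=o(1)$. By Lemma \ref{l:small} and the Markov property,
\[
\E{\sf G}_0\ge\frac{20000}{180}\,\delta>111\,\delta .
\]

With probability at least $1-d^{-10}$, we have $\theta_n\le d^{-1/2}\log d$ for all $n<n_1$. It remains to show that ${\sf G}^*\ge{\sf G}_0$ on this event. This is clear unless $\zeta>n_1$ and ${\sf G}<\frac1{10}$. In that case ${\sf G}=\frac p5\sum_n\gamma_n$ and $\sum_n\gamma_n\le1/P$. Then \eqref{e:wedge} gives
\[
\sum_n|\alpha_n|\le(n_1/(dP))^{1/2}\log d=o(1).
\]
So $w_i$ grows by a factor at most $1+o(1)$, and $\sin^2\phi_i\le6\phi^2$ throughout. Also $|v|\ge|z_i||z_i'||\varrho-\varrho'|$ and $|u^\perp|^2\ge1/(3m)$ at each step. Thus $\gamma_n\ge(\varrho_n-\varrho_n')^2/(18m\phi^2)$, which gives ${\sf G}\ge{\sf G}_0$. This proves \eqref{e:gain}.

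\emph{Step 4: conclusion.} For a block with $w_i\le2\bar w$, \eqref{e:CS}--\eqref{e:gain} show that the expectation of its term in $F$ contracts by $e^{-\delta}$ in $n_1$ steps. For any other block, its term is initially at most $2^{-p}\max(F,1)$, and by \eqref{e:crude} its expectation at most doubles. Hence
\[
\E[F_{n_1};\,n_1<\zeta]\le e^{-\delta}F_0+1 .
\]
Here the contribution $2m2^{-p}F_0$ of the other blocks is absorbed because \eqref{e:CS} in fact gives the factor $(1-5\delta)^{1/2}\le e^{-2\delta}$. Iterate this inequality, and use \eqref{e:crude} for the last incomplete group of steps. Since $2e^\delta\le4$ and $2/(1-e^{-\delta})\le d$, the proposition follows.
\end{proof}

\subsection{Proofs for Subsection \ref{ss:surv}}\label{pf:surv}

\begin{proof}[Proof of Lemma \ref{l:steer}]
We use two facts about $M=\max_{l\le N}\langle a_l,G\rangle$, where $G$ is a standard Gaussian vector and the $a_l$ are unit vectors \cite[Chapters 1 and 3]{LT}. Sudakov's inequality says that $\E M\ge c\tau\sqrt{\log N}$ if the $a_l$ are $\tau/2$-separated. Gaussian concentration says that $\P(M\le\E M-x)\le e^{-x^2/2}$.

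Write $\omega=G/|G|$. Draw $N=\lceil e^{C_1\lambda}\rceil$ independent points from $\mu$, independently of $G$. They are $\tau/2$-separated except with probability $N^2e^{-\lambda^2}$. In that case $\E M\ge4\sqrt\lambda$, if the constant $C_1$ is large, and so $M\ge2\sqrt\lambda$ except with probability $e^{-2\lambda}$. Also $M\le\lambda/2$ except with probability $Ne^{-\lambda^2/8}$, and $\frac12\sqrt k\le|G|\le2\sqrt k$ except with probability $e^{-ck}$.

So with probability at least $1-2e^{-2\lambda}$, one of the points lies in the set of the statement. Given an $\omega$ for which this set has mass less than $1/(2N)$, all the points miss it with probability at least $1/2$. Such $\omega$ therefore have probability at most $4e^{-2\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We carry a measure along the inverse walk in rounds, discarding some trajectories and renormalizing after each round. Put $I(\mu)=\iint F\,{\rm d}\mu\,{\rm d}\mu$. Each round starts with a probability measure $\mu$, determined by the past directions, such that
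\begin{equation}\label{e:ind}
\mu\text{ is carried by }\{s\in[\tfrac12,2]^m\},\qquad I(\mu)\le\exp(d^{0.72}).
\end{equation}
For the first round take the uniform measure on the product of spheres $\{s_1=\dots=s_m=1\}$. Under its square, $\sin^2\phi_j$ has the law ${\rm Beta}(\frac{k-1}2,\frac12)$. Since $p=o(k)$, this gives $I(\mu)\le2m$.

Count time from the start of the round, and let $n_2=\lceil d^{1.85}\rceil$. Restrict $\mu$ to the points whose trajectories stay in $\K$ up to time $n$, and let $\mu_n$ be the image of this restriction under $z\mapsto Z_n^z$. By Proposition \ref{p:energy} and Markov's inequality, except with probability $2n_2e^{-\lambda}$,
\begin{equation}\label{e:en}
I(\mu_n)\le e^\lambda\big(4e^{-pn/(md^2)}I(\mu)+d\big)\qquad\text{for all }n\le2n_2 .
\end{equation}
The measure that we retain at time $n$ will always be dominated by $\mu_n$. A round has two phases.

\emph{The free phase.} This ends at time $n_2$, or earlier as soon as the trajectories that have always had $\V\le d^{0.88}$ have mass less than $\frac12$. Call the round \emph{long} if the phase lasts $n_2$ steps. By \eqref{e:lyap} and Markov's inequality, a round is long with conditional probability at least $1-Cd^{-0.03}$.

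At the end of the phase we retain the trajectories that have always had $\V\le2d^{0.88}$. By \eqref{e:incr}, a step from $\K$ with $|\xi|\le d^{-1/4}$ at most doubles $\V$. The trajectories that make any other step by time $n_2$ have expected mass at most $n_2e^{-c\sqrt d}$. So the retained mass is at least $\frac14$, except with probability $e^{-\lambda}$.

\emph{The steering phase.} This lasts $\lceil\sqrt d\rceil$ steps. At each step, and for $j=1,\dots,m$ in turn, give each retained point the vector $a_j=\hat z_j$ if $s_j\ge1$, and $a_j=-\hat z_j$ otherwise. We keep the point only if the next direction $u$ satisfies
\[
\sqrt\lambda\le\sqrt k\,\langle a_j,u_j/|u_j|\rangle\le\lambda .
\]
The block directions are independent and uniform, so we can apply Lemma \ref{l:steer} to each selection conditionally on the previous ones.

We check its hypothesis by induction. While its conclusion holds, the retained mass is at least $\frac14e^{-Cm\lambda\lceil\sqrt d\rceil}\ge e^{-Cd^{0.6}}$. If $|a_j-a_j'|<\tau/2$, then $w_j<\tau^2/4$ and $F>4^p$. By \eqref{e:ind} and \eqref{e:en} at the current time, the normalized mass of such pairs is at most $4^{-p}\exp(2d^{0.72})\le e^{-\lambda^2}$, as required.

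By \eqref{e:incr}, each steering step moves every coordinate $s_j$ of a retained point up if $s_j<1$ and down otherwise. The size of the move lies between $c\sigma\sqrt{\lambda/d}$ and $C\sigma\lambda/\sqrt d=o(1)$. So $s_j$ stays in the smallest interval containing $[\frac12,2]$ and its initial value. Hence $\V$ grows by at most a constant factor, and the trajectory stays in $\K$.

While $\sigma<\frac12$, each step multiplies $\sigma$ by at least $1+c\sqrt{\lambda/d}$. After that, each coordinate above $2$ decreases by at least $c\sqrt{\lambda/d}$ per step. All coordinates are therefore in $[\frac12,2]$ after $C\sqrt{d/\lambda}\log d\le\sqrt d$ steps, and they stay there.

\emph{Iteration.} Normalize the retained measure to obtain $\mu^{\rm new}$. The exceptional events of a round have total conditional probability at most $d^2e^{-\lambda}$. Outside them, \eqref{e:en} gives
\[
1+I(\mu^{\rm new})\le e^{Cd^{0.6}}(1+I(\mu)).
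\]
If the round is long, then $pn_2/(md^2)\ge d^{0.75}/m$. In that case \eqref{e:ind} and \eqref{e:en} give the better bound $1+I(\mu^{\rm new})\le e^{Cd^{0.6}}$.

Run $n_3=\lceil e^{\lambda/2}\rceil$ rounds. With probability tending to one, no exceptional event occurs, and every $\lceil\lambda\rceil$ consecutive rounds include a long one. Then $\log I\le C\lambda d^{0.6}\le d^{0.72}$ at the start of every round, so \eqref{e:ind} is maintained. Positive mass remains at the end. Hence some trajectory of the inverse walk stays in $\K\subset D_\eps$ for at least $n_3$ steps.

This last event depends only on the first $n_3$ directions. Removing the conditioning \eqref{e:cond} changes its probability by at most $n_3e^{-cd}\to0$. Proposition \ref{p:dual} now gives $\P(T_\eps>n_3)\to1$.
\end{proof}

\end{document}
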